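\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\data}{\mathbf{x}}
\newcommand{\RS}{\widetilde{\mathsf{RS}}}
\newcommand{\lap}{\mathsf{Lap}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ty}{\widetilde{y}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}

\title{\textbf{One Differentially Private Release for Every Rank Test}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Private nonparametric tests are usually designed one at a time, each with its own reference distribution and its own share of the privacy budget. For a categorical and a continuous variable, we show that a single release can replace them all in large samples. We give an $(\epsilon,\delta)$-differentially private algorithm that turns $n$ rows into a synthetic ranking of $n$ rows, with no bound on the data. The synthetic ranking is close \emph{in total variation} to the ranking of a real sample. Every rank test can therefore be run on it with its public reference distribution, and asymptotically keeps its public power. The guarantee holds for smooth effects of constant size, and it tolerates arbitrarily rough effects of size up to $\epsilon n^{-1/4}$, ignoring logarithms. We prove that this threshold is optimal. Over H\"older classes it makes $1/3$ the critical smoothness. The phenomenon is specific to ranks: for the original values, no such release exists once rough effects are larger than order $n^{-1/2}$.

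\section{Introduction}

In 2024, researchers at the University of Turku ran the ordinary Mann-Whitney test on the output of five private synthetic data generators \cite{montoya}. When the two groups had been drawn from the same distribution, the test often reported a difference far more frequently than its significance level allows. A generator that kept the test valid needed a large database and a weak privacy guarantee to have useful power.

Their benchmark was a test of Couch, Kazan, Shi, Bray and Groce \cite{couch}, who built private analogues of the Kruskal-Wallis, Mann-Whitney and Wilcoxon signed-rank tests. Those authors observed that their tests beat private parametric tests even on normal data, and suggested that ranks are especially well suited to privacy. Each of their tests, however, answers one question. A researcher who later wants a test of scale, a pairwise comparison or a confidence interval needs a new algorithm and more of the privacy budget.

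We ask how far their suggestion can be taken. Can a curator privately publish \emph{the ranks themselves}, so faithfully that no analysis can tell them from the ranks of a real sample of the same size? We determine, up to logarithmic factors, how rough an alternative may be for this to remain possible.

The reason it is possible at all is that ranks are already blurred. The population quantile of the $i$th smallest observation is uncertain by about $\sqrt n$ positions. The distance between two observations $d$ ranks apart is uncertain by about $\sqrt d$ positions. A random shuffle that moves most observations a short way is hidden by this uncertainty, and a suitable shuffle provides privacy.

\subsection{Our contributions}

Our results cover the three settings of \cite{couch} together: many groups, two groups and paired data. Group membership and group sizes are private. The statistical guarantees assume that no group is rare in any part of the range of the data. The privacy guarantee assumes nothing.

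\paragraph{A release that supports every rank test} We give an $O(n\log n)$ time algorithm that outputs a private synthetic ranking. Under the null hypothesis, every level-$\alpha$ rank test applied to it has level at most $\alpha+\delta$ (Theorem \ref{thm:valid}). Under an alternative of roughness $\theta\ge n^{-1/2}$ (Definition \ref{def:rough}), its total variation distance from a real ranking is at most
\[
\frac{\sqrt n\,\theta^2}{\epsilon^2}
\]
times logarithmic factors (Theorem \ref{thm:upper}). This bounds the change in power of every rank test, including tests chosen after seeing the release.

\paragraph{A matching impossibility result} Once $\theta$ exceeds both $\epsilon n^{-1/4}$ and $n^{-1/2}$ by a polylogarithmic factor, the worst-case distance tends to one for every private algorithm (Theorem \ref{thm:lower}). For fixed $\epsilon$, a faithful release exists over H\"older classes of exponent above $1/3$ and does not exist below $1/3$.

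\paragraph{A separation between ranks and values} If the synthetic data must reproduce the values, the distance tends to one as soon as $\theta\sqrt n\to\infty$ (Theorem \ref{thm:values}). This gives a precise sense in which ranks are easier to privatize than the data they come from.

\medskip\noindent
These are large-sample results. We have not optimized constants or run experiments, and we do not claim an improvement at the small sample sizes studied in \cite{couch}.

\section{Background}

\subsection{Hypothesis Testing}

A database $\data$ has $n$ rows, each consisting of a group in $[g]=\{1,\dots,g\}$ and a real value.

\begin{definition}[Rank word]
The \emph{rank word} $y\in[g]^n$ of $\data$ lists the groups of the rows in increasing order of value, with ties broken by independent random keys. A \emph{rank test} is any possibly randomized test that depends only on $y$.
\end{definition}

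The Kruskal-Wallis, Mann-Whitney, normal scores, Kolmogorov-Smirnov and runs tests are rank tests. For paired data, let the group be the sign of the difference and the value be its magnitude. The sign and signed-rank tests are then rank tests with $g=2$.

We write $\TV$ for total variation distance and $\KL$ for relative entropy. If two random words are within $\TV$ distance $\eta$, then the rejection probabilities of any test on them differ by at most $\eta$. The same holds for any event concerning the joint outcome of many analyses.

\subsection{Differential Privacy}

\begin{definition}[Differential privacy \cite{dmns,dkmmn}]
An algorithm $\widetilde f$ is $(\epsilon,\delta)$-differentially private if
$\Pr[\widetilde f(\data)\in\mathcal S]\le e^\epsilon\Pr[\widetilde f(\data')\in\mathcal S]+\delta$
for every event $\mathcal S$ and all $\data,\data'$ that differ in one row.
\end{definition}

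We use three standard facts \cite{dr}. Adding Laplace noise $\lap(1/\epsilon)$ to a count is $(\epsilon,0)$-private. Post-processing preserves privacy. Under adaptive composition, the parameters $\epsilon$ and $\delta$ add.

Throughout, $n\ge3$, $0<\epsilon\le1$, $0<\delta\le1/n$, and $\lambda=\ln n$.

\subsection{Related Work}

Private rank tests were introduced by Task and Clifton \cite{task} and Couch et al.~\cite{couch}. Kim and Schrab \cite{kimschrab} give private permutation tests for statistics of bounded sensitivity, and Kim \cite{kim} finds minimax rates for smooth two-sample problems. General wrappers privatize an arbitrary test by splitting the sample \cite{kazan,pena}. For simple hypotheses, Canonne et al.~\cite{ckmsu} determine the sample complexity up to constants. Chen, Pasupathy and Awan \cite{chen} attain the public asymptotic efficiency for simple and monotone likelihood ratio hypotheses. In all of these works the test is chosen before the budget is spent.

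Our notion of utility is that of private sampling, introduced by Raskhodnikova et al.~\cite{rsss}. They show that one sample from an arbitrary distribution costs a number of rows that grows with the domain size. The closest result in spirit is that of Awan and Cai \cite{awancai}, who construct asymptotically efficient synthetic samples in regular parametric models. Nonparametric generators such as that of \cite{hvz} work on bounded domains and control the Wasserstein distance, which does not determine the level of a test. On an unrestricted ordered domain, even an approximate median cannot be released privately \cite{bnsv}.

Our algorithm borrows several ideas. Replacing observations by sorted random scores goes back to Bell and Doksum \cite{bell}. The dyadic tree comes from private counting \cite{dnpr,css}, and binomial noise from \cite{dkmmn}. Slices of random length were used to stabilize sorted data by Cohen et al.~\cite{cohen}. Andersson et al.~\cite{andersson} release prefix sums with polylogarithmic error when neighbors differ by an insertion or deletion. Our lower bounds draw on fingerprinting \cite{buv,dssuv}, on the guessing bounds used in privacy auditing \cite{snj}, and on a Ramsey reduction as in \cite{almm}. To our knowledge, the total variation guarantee for ranks and its threshold are new.

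\section{Releasing the Ranks}

\subsection{The distribution of the ranks}

Suppose the rows are i.i.d.\ and the value has a continuous distribution function $F$, pooled over the groups. The \emph{profile} of the population is
\[
q_a(u)=\Pr[\text{group}=a\mid F(\text{value})=u],\qquad a\in[g],\ u\in[0,1].
\]
The rank word can be generated by drawing uniform order statistics $U_1<\dots<U_n$ and then drawing each $y_i$ independently from $q(U_i)$. This is a form of Hoeffding's classical formula \cite{hoeffding}. We write $\cR_n(q)$ for the law of $y$. Group and value are independent exactly when $q$ is constant almost everywhere.

Fix a public constant $\rho\in(0,1/g]$.

\begin{definition}[Roughness]\label{def:rough}
The class $\cQ_n(\theta)$ consists of the profiles such that, for all $a,u,u'$,
\[
q_a(u)\ge\rho\qquad\text{and}\qquad |q_a(u)-q_a(u')|\le\theta+n\theta^2|u-u'|.
\]
\end{definition}

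Such a profile may have a smooth part with Lipschitz constant $n\theta^2$, plus an arbitrary measurable part of oscillation $\theta$. Equivalently, up to constants, it changes by at most $\theta$ over any stretch of $1/\theta$ ranks.

\begin{definition}[Error]
The \emph{error} of an algorithm on a population with profile $q$ is the $\TV$ distance between $\cR_n(q)$ and the law of its output on $n$ i.i.d.\ rows.
\end{definition}

\subsection{A Differentially Private Algorithm}

Let $C_0$ be a sufficiently large absolute constant, and set
\[
\epsilon_0=\frac{\epsilon}{50\lambda},\qquad \tau=\frac{C_0\lambda^2\ln(1/\delta)}{\epsilon^2}.
\]
If $n<48\tau/\rho$, we output $n$ independent uniform letters. Otherwise let $J$ be the largest integer for which $\ell=n/2^J$ is at least $48\tau/\rho$. The dyadic subintervals of $[0,1)$ of length at least $2^{-J}$ form a binary tree. Its leaves have level $0$ and its root has level $J$.

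\medskip
\noindent\begin{minipage}{\linewidth}
\hrule\smallskip
\textbf{Algorithm} $\RS$\textbf{:} Private Rank Shuffle
\smallskip\hrule\smallskip
\textbf{Input:} $\data,\epsilon,\delta,\rho$
\begin{enumerate}\itemsep0pt
\item Compute the rank word $y$ of $\data$.
\item Make $n$ cards with independent uniform \emph{scores} in $[0,1)$. Write $y_i$ on the card with the $i$th smallest score. Place each card on the leaf containing its score.
\item Visit the nodes $v$ from the leaves to the root. For each letter $a$, let $H$ be the number of cards at $v$ with letter $a$. If $H+\lap(1/\epsilon_0)\ge2\tau$, each of these cards \emph{stops} at $v$ independently with probability $1/2$. Cards that do not stop move to the parent, or are discarded if $v$ is the root.
\item Give each stopped card a uniform \emph{value} in the interval where it stopped. Replace each discarded card by one with a uniform letter and a uniform value in $[0,1)$.
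\end{enumerate}
\textbf{Output:} the word $\ty\in[g]^n$ listing the letters in order of value
\smallskip\hrule
\end{minipage}
\medskip

\begin{theorem}\label{thm:private}
Algorithm $\RS$ is $(\epsilon,\delta)$-differentially private.
\end{theorem}

The proof is in Appendix \ref{app:private}.

\paragraph{A note on design} Changing one row can shift every other rank by one, and the random scores absorb this shift. The noisy comparison in step 3, which we call a \emph{gate}, protects letters that are locally rare. When no letter is rare, every gate opens with high probability, and the movement of the cards does not depend on the data. A card then travels more than $d$ positions with probability of order at most $\ell/d$. This tail is heavy enough to mask the counts at every scale, yet the expected displacement is only $O(\ell\lambda)$.

\subsection{Statistical Guarantees}

\paragraph{Validity of p-values} The analyst can use the usual public reference distribution, computed for the group sizes seen in $\ty$.

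\begin{theorem}\label{thm:valid}
Suppose $y$ is a uniformly random arrangement of a fixed multiset in which every letter occurs at least $\rho n$ times. Then $\ty$ is within $\TV$ distance $\delta$ of an exchangeable word. Hence a rank test that has level $\alpha$ for all fixed group sizes has level at most $\alpha+\delta$ on $\ty$.

For paired data, if $y$ consists of independent fair signs, then $\ty$ is within $\TV$ distance $\delta$ of independent fair signs.
\end{theorem}

The proof is in Appendix \ref{app:valid}.

\paragraph{Power analysis} Our first main result is proved in Appendix \ref{app:upper}.

\begin{theorem}\label{thm:upper}
There is a constant $C$, depending only on $\rho$, such that for every $\theta\ge n^{-1/2}$ and every population with profile in $\cQ_n(\theta)$, the error of $\RS$ is at most
\[
C\,\frac{\sqrt n\,\theta^2}{\epsilon^2}\,(\ln n)^4\ln(1/\delta).
\]
\end{theorem}

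The algorithm does not need to know $\theta$. We record two consequences.

\begin{corollary}\label{cor:upper}
Let $\ln(1/\delta)=O(\ln n)$.
\begin{enumerate}
\item[(a)] Suppose the group probabilities are fixed and at least $2\rho$. Let each group's distribution be the point at parameter $n^{-1/2}$ on a path through a common continuous distribution, where the path is differentiable in quadratic mean. If $\epsilon\ge n^{-1/4}\lambda^4$, the error of $\RS$ tends to zero. Thus every sequence of rank tests keeps its public limiting power against these Pitman alternatives.
\item[(b)] Fix $\epsilon$, $B\ge1$ and $\beta\in(1/3,1]$. The error of $\RS$ tends to zero uniformly over profiles with $q_a\ge\rho$ and $|q_a(u)-q_a(u')|\le B|u-u'|^\beta$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Truncate the score of group $a$ at $\pm\sqrt\lambda$ and center it, obtaining $\phi_a$. Replace the group's distribution by the one with density $1+\phi_a/\sqrt n$ with respect to the common distribution. The squared Hellinger distance per row is $o(1/n)$, so the law of the database changes by $o(1)$ in $\TV$. The new profile is in $\cQ_n(\theta)$ with $\theta=O(\sqrt{\lambda/n})$. Its error is $O(\lambda^6/(\epsilon^2\sqrt n))=o(1)$.

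(b) Put $d_0=n^{-1/(1+\beta)}$ and $\theta=Bd_0^\beta$. For $d\ge0$ we have $Bd^\beta\le\theta(1+d/d_0)\le\theta+n\theta^2d$. The error is therefore $O(n^{(1-3\beta)/(2+2\beta)}\lambda^5)$.
\end{proof}

\paragraph{Comparison to previous work} The tests of \cite{couch,task} each privatize one statistic. Accurate prefix sums, as in \cite{andersson}, determine statistics that vary smoothly with the cumulative group counts. They do not control the number of runs, or a linear rank statistic with rapidly changing scores. Theorem \ref{thm:upper} places no condition on the statistic.

\section{Limits of Private Release}

\subsection{Rougher alternatives}

Our second main result shows that the range of $\theta$ in Theorem \ref{thm:upper} cannot be extended beyond logarithmic factors. It applies to all algorithms, including those that look at the values.

\begin{theorem}\label{thm:lower}
Let $g=2$ and $\rho<1/2$. Let $\epsilon$ and $\delta$ depend on $n$, and suppose
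\[
\theta\ge(\ln n)^5\max\{\epsilon n^{-1/4},\,n^{-1/2}\}.
\]
For every sequence of $(\epsilon,\delta)$-differentially private algorithms with outputs in $[2]^n$, the worst-case error over populations with profile in $\cQ_n(\theta)$ tends to one. The same holds over the H\"older class of Corollary \ref{cor:upper}(b), for any fixed $B>0$ and $0<\beta<1/3$.
\end{theorem}

The proof is in Appendix \ref{app:lower}, and we outline it here without logarithms. Give the profile a random sign on each stretch of about $1/\theta$ ranks. The information that a real rank word carries about these signs fluctuates by only $\theta\sqrt n$. Privacy destroys about $\theta^2/\epsilon^2$ of this information in each of the $n\theta$ stretches. When $n\theta^3/\epsilon^2\gg\theta\sqrt n$, an observer who knows the signs notices the shortfall. The main difficulty is that ranks do not reveal which rows belong to which stretch. We show that this observer can recover the alignment.

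\subsection{Releasing the values}

For synthetic data that includes the values, the obstruction appears much earlier. The proof, in Appendix \ref{app:values}, is a short fingerprinting argument.

\begin{theorem}\label{thm:values}
Let $\theta\to0$ and $\theta\sqrt n\to\infty$. Consider two-group populations $P$ with values uniform on $[0,1]$ and $|q_a-1/2|\le\theta/2$. For every sequence of $(\epsilon,\delta)$-differentially private algorithms that output $n$ rows, the worst-case $\TV$ distance between the output law and $P^n$ tends to one.
\end{theorem}

For example, take $\theta=n^{-1/3}$, $\delta=n^{-2}$ and fixed $\epsilon$. On this one class of populations, the ranks can be released with error tending to zero, while every release of the values has worst-case error tending to one.

\section{Conclusion}

In large samples from overlapping groups, rank tests need not be privatized separately. One private shuffle preserves the level and power of all of them, up to roughness about $\epsilon n^{-1/4}$, and no release of the same size is faithful beyond that point. Three questions remain open. We do not know whether the upper bound holds with $\delta=0$. Our lower bound concerns outputs of size $n$, and a slightly smaller output might tolerate more roughness. Finally, practical use would require reducing the constants and logarithms in $\ell$.

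\appendix
\section{Supplementary Proofs}

We use the Chernoff, Hoeffding, Bernstein, Pinsker and Efron-Stein inequalities as in \cite{blm}. We also use the DKW inequality \cite{massart}: the empirical distribution function of $N$ uniforms is within $t$ of the identity except with probability $2e^{-2Nt^2}$. We write $\Gamma_j$ for the $j$th partial sum of independent standard exponentials, with $\Gamma_0=0$. Uniform order statistics can be written as $U_i=\Gamma_i/\Gamma_{n+1}$.

\subsection{Proof of Theorem \ref{thm:private}}\label{app:private}

Assume $n\ge48\tau/\rho$, since otherwise the output ignores the data. Call a quantity \emph{negligible} if it is at most $n^C\delta^{cC_0}$ for absolute constants $C,c>0$. Since $\delta\le1/n$, a negligible quantity is below $\delta$ when $C_0$ is large. Write $X\approx_t X'$ if the privacy inequality holds in both directions with factor $e^t$ and negligible additive error. A bounded number of such relations with bounded $t$ can be chained, and the values of $t$ add.

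Let $T_{v,a}$ count the cards with letter $a$ that stop at $v$. The output is a post-processing of $T$.

\paragraph{One node} We claim that $T_{v,a}$ on input $H$ and on input $H+1$ are related by $\approx_{2\epsilon_0}$. (For negative inputs, define $T_{v,a}=0$.) If $H<\tau$, both outputs are zero except with probability $e^{-\epsilon_0(\tau-1)}$, which is negligible. If $H\ge\tau$, the gate is $\epsilon_0$-private, and
\[
\frac{\Pr[\mathrm{Bin}(H+1,1/2)=t]}{\Pr[\mathrm{Bin}(H,1/2)=t]}=\frac{H+1}{2(H+1-t)}.
\]
This ratio lies in $[e^{-\epsilon_0},e^{\epsilon_0}]$ when $|t-(H+1)/2|\le\epsilon_0(H+1)/4$. Both binomials leave that range with probability at most $2e^{-c\epsilon_0^2\tau}$, which is negligible.

\paragraph{The tree} The \emph{table} of a deal records how many cards of each letter start on each leaf. The input at $(v,a)$ is the table's total for $a$ over the leaves under $v$, minus the outputs for $a$ at proper descendants of $v$. Suppose one table entry changes by one. For any fixed earlier outputs, the input changes by one at the $J+1$ nodes of a fixed path, for one letter, and is unchanged elsewhere. By composition, the two laws of $T$ are related by $\approx_{2(J+1)\epsilon_0}$. Since $J+1\le\log_2n\le1.5\lambda$, tables at $\ell_1$ distance at most three give laws related by $\approx_{\epsilon/4}$.

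\paragraph{The deal} Use the same tie-breaking keys for two neighboring databases. Deleting the changed row from either one gives the same word $y^-$. It therefore suffices to show that running steps 2 and 3 on $y$ and on $y^-$, with the same tree, gives laws related by $\approx_{3\epsilon/8}$.

Let $p$ be the deleted position. The leaf sizes $N=(N_b)$ are multinomial, and they cut $y$ into consecutive slices. Fix a window $I\subseteq[n]$ of $m=\lfloor\ell/2\rfloor$ consecutive positions containing $p$. Choose a uniform position in $I$ and subtract one from the size of its slice. Call the resulting vector $N^-$. Call a vector $\nu$ \emph{regular} if $|\nu_b-\ell|\le\epsilon\ell/20$ for all $b$. Both $N^-$ and a multinomial vector $N^\circ$ with $n-1$ trials are regular except with negligible probability.

If $N^-$ is regular, $I$ meets at most two slices, which are adjacent. The table of $y^-$ cut by $N^-$ is then obtained from that of $y$ cut by $N$ by deleting one card and moving at most one other. These tables are at distance at most three.

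It remains to compare $N^-$ with $N^\circ$. For $\nu$ with partial sums $c_b$,
\[
\frac{\Pr[N^-=\nu]}{\Pr[N^\circ=\nu]}=\sum_b\frac{\ell}{\nu_b+1}\cdot\frac{|I\cap\{c_{b-1}+1,\dots,c_b+1\}|}{m}.
\]
The sets $\{c_{b-1}+1,\dots,c_b+1\}$ cover $[n]$ and overlap only at the points $c_b+1$. For regular $\nu$, at most one such point lies in $I$, so the cardinalities sum to $m$ or $m+1$. The ratio therefore lies in $[e^{-\epsilon/8},e^{\epsilon/8}]$. Thus $N^-\approx_{\epsilon/8}N^\circ$, and chaining with the bound for the tree finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:valid}}\label{app:valid}

Again assume $n\ge48\tau/\rho$. The \emph{open shuffle} is $\RS$ with every gate forced open. In it, the cards have i.i.d.\ triples $(W,\kappa,V)$, independent of $y$. The score $W$ is uniform, and the \emph{height} $\kappa$ is independent of $W$ with $\Pr[\kappa=j]=2^{-j-1}$ for $j\ge0$. The value $V$ is uniform on the interval of level $\min\{\kappa,J\}$ containing $W$. Cards with $\kappa>J$ receive fresh uniform letters. Note that $V$ is uniform and independent of $\kappa$.

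\begin{lemma}\label{lem:open}
Suppose $y$ is as in Theorem \ref{thm:valid}, or $y\sim\cR_n(q)$ with all $q_a\ge\rho$. Then the outputs of $\RS$ and of the open shuffle are within $\TV$ distance $\delta$.
\end{lemma}

\begin{proof}
Each statement below fails with negligible probability. Every leaf receives at least $\ell/2$ cards, and hence at least $\rho\ell/4\ge12\tau$ cards of each letter. Here we use Chernoff's bound, either for sampling without replacement or conditionally on $U$. Whenever $H\ge3\tau$, the gate opens and at least $(1-\frac1{2\lambda})H/2$ cards move on. By induction, every count at level $j\le J$ is at least $12\tau(1-\frac1{2\lambda})^j\ge3\tau$. So all gates open.
\end{proof}

Consider the open shuffle on an exchangeable word. Given all the triples, the surviving letters are read from distinct fixed positions of $y$. They form an exchangeable word whose law depends only on its length. The fresh letters are i.i.d., and given the heights their positions form a uniformly random subset. A uniform interleaving of two independent exchangeable words is exchangeable. If $y$ consists of independent fair signs, then so does the output. Lemma \ref{lem:open} completes the proof. \qed

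\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We begin with the estimate that expresses the blurring of ranks.

\begin{lemma}\label{lem:blur}
Let $0=i_0<i_1<\dots<i_k\le i_{k+1}=N'$. Let $j_1,\dots,j_k\in[N]$, $j_0=0$ and $j_{k+1}=N$. Put $\gamma_t=i_{t+1}-i_t$ and $\gamma_t^*=j_{t+1}-j_t$. Then
\[
\TV\Big((\Gamma_{i_t}/\Gamma_{N'})_{t=1}^k,\ (\Gamma_{j_t}/\Gamma_N)_{t=1}^k\Big)\le3\sum_{t=0}^k\frac{|\gamma_t-\gamma_t^*|}{\sqrt{1+\gamma_t}}.
\]
\end{lemma}

\begin{proof}
If some $\gamma_t^*<0$, the right side exceeds one. Otherwise the two vectors are the same function of independent Gamma variables with shapes $(\gamma_t)$ and $(\gamma_t^*)$, respectively. For an integer $a\ge0$, we have $\TV(\Gamma_a,\Gamma_{a+1})=e^{-a}a^a/a!\le(1+a)^{-1/2}$. Summing gives $\TV(\Gamma_a,\Gamma_b)\le2|\sqrt a-\sqrt b|\le3|a-b|/\sqrt{1+a}$. Now add over $t$.
\end{proof}

In the rest of this proof, constants depend only on $\rho$. The theorem is trivial if $n<48\tau/\rho$. Otherwise $\ell<96\tau/\rho$, so by Lemma \ref{lem:open} it suffices to bound the error of the open shuffle by $C\sqrt n\theta^2\ell\lambda^2$. Terms of size $O(1/n)$ are absorbed in this bound.

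Fix a large constant $C_1$ and then a small constant $c_1$. We may assume $\sqrt n\theta^2\ell\lambda^2\le c_1$, which implies $\theta\ell\lambda^2\le c_1$. Choose an integer $j_*\in[0,J]$ so that $L=2^{j_*}\ell$ satisfies
\[
\frac1{2C_1\lambda}<L\theta^2\le\frac1{C_1\lambda},
\]
and set $w=1/(L\theta)$. Then $w^2L\ge C_1\lambda$, $\ell/L\le c_1w$ and $\ell/L\le2C_1c_1$.

Steps 1 to 3 split both words into independent blocks. Steps 4 to 6 compare the two laws within one block.

\paragraph{Step 1: blocks} Call the $M=n/L$ intervals of level $j_*$ \emph{blocks}. A card is \emph{native} if $\kappa\le j_*$ and \emph{far} otherwise. Condition on which cards are far, on their heights, and on the blocks containing each card's score and value. Let block $b$ contain $N_b$ scores and $N_b'$ values.

The expected number of far scores in a block is $\ell/2$, as is the expected number of far values. Except with probability $O(1/n)$, each block has at most $\ell$ of each and has between $L/2$ and $3L/2$ native cards. We assume this. Then $N_b,N_b'\in[L/2,2L]$ and $|N_b-N_b'|\le\ell$.

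\paragraph{Step 2: boundaries} Cut the input word into pieces of lengths $N_b$, and let $\xi_b=U_{N_1+\dots+N_b}$, with $\xi_0=0$. Cut a comparison word drawn from $\cR_n(q)$ into pieces of lengths $N_b'$, and define $\xi_b'$ in the same way. The increments of $\xi$ and $\xi'$ are Dirichlet with parameters $(N_1,\dots,N_M,1)$ and $(N_1',\dots,N_M',1)$.

The second derivative of the log-Gamma function is at most $2/x$ for $x\ge1$. Hence $\KL(\Gamma_a\|\Gamma_b)\le(a-b)^2/\min\{a,b\}$, and
\[
\TV(\xi,\xi')\le C\sqrt{M\ell^2/L}\le C\sqrt n\theta^2\ell\lambda.
\]
At this cost we take $\xi'=\xi$ and condition on it. Except with probability $O(1/n)$, every $\xi_b-\xi_{b-1}\le4L/n$, and we assume this too.

Fix a block and drop the index $b$. Rescale both the block and the interval $[\xi_{b-1},\xi_b]$ to $[0,1]$. The rescaled profile $Q$ satisfies
\begin{equation}\label{eq:Q}
|Q_a(x)-Q_a(x')|\le\theta+4L\theta^2|x-x'|,
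\end{equation}
which is at most $5\theta$ when $|x-x'|\le w$. The rescaled quantiles of the input are distributed as $Y_j=\Gamma_j/\Gamma_N$ for $j\in[N]$. Those of the comparison word are distributed as $Y_i'=\Gamma_i/\Gamma_{N'}$ for $i\in[N']$. They are independent across blocks and independent of the remaining randomness of the shuffle.

\paragraph{Step 3: far cards} Let $\mathcal G$ be the event that both of the following hold in the block:
\begin{itemize}\itemsep0pt
\item for every $j$, the $j$th smallest score is within $w/4$ of $Y_j$;
\item for every $i$, the $i$th smallest value is within $w/4$ of $i/N'$.
\end{itemize}
Apply the DKW inequality to $Y_1,\dots,Y_{N-1}$, to the native scores, and to the values. The far scores shift normalized ranks by only $O(\ell/L)=O(c_1w)$. So $\Pr[\mathcal G^c]\le n^{-10}$, even conditionally on the far scores.

A far card of height at most $J$, whose score $W$ is the $j$th smallest in its block, carries a letter drawn from $Q(Y_j)$. Draw it from $Q(W)$ instead. Given all quantiles and triples, the letters are independent, and on $\mathcal G$ each replacement costs at most $C\theta^2$ in relative entropy. The total cost in $\TV$ is at most $C\sqrt{M\ell\theta^2}+Mn^{-10}\le C\sqrt n\theta^2\sqrt{\ell\lambda}$.

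Now condition also on the scores and letters of all far cards. This does not affect the law of the $Y_j$, and it makes the pieces of the output in different blocks independent. It remains to compare one piece with the corresponding piece of the comparison word.

\paragraph{Step 4: displacements} The $N'$ values in the block are i.i.d.\ uniform. So the output positions held by far cards form a uniformly random set of a fixed size at most $\ell$, independent of the sorted values. For a position $i$ held by a native card of height $\kappa$, put $R_i=2^\kappa\ell/L$. This bounds the distance between that card's score and value. Given the sorted values and the far positions, the $R_i$ are i.i.d.\ with
\[
\Pr[R_i\ge t]\le\frac{2\ell}{Lt},\qquad \E R_i\le\frac{2\lambda\ell}{L}.
\]

Let $\sigma(i)\in[N]$ be the rank of that card's score in the block. Two native cards whose values differ by $d$ have their scores in the opposite order only if one has $R\ge d/2$. This has probability at most $8\ell/(Ld)$. For positions $i,i'$ with $|i-i'|\ge2$, the gap $d$ has a Beta law with $\E[1/d]=N'/(|i-i'|-1)$. Moreover $|\sigma(i)-i|$ is at most $2\ell$ plus the number of such inversions involving $i$. Summing over $i'$ gives
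\begin{equation}\label{eq:disp}
\E\big[|\sigma(i)-i|\,\mathbf 1\{i\text{ native}\}\big]\le C\ell\lambda.
\end{equation}

\paragraph{Step 5: expanding the two densities} Take as reference measure the product of the distributions $p_i=Q(i/N')$ for $i\in[N']$. Define
\[
h_i(x,a)=\Big(\frac{Q_a(x)}{p_i(a)}-1\Big)\mathbf 1\{|x-i/N'|\le w\}.
\]
Then $|h_i|\le\eta:=5\theta/\rho$. For large $C_1$ we have $N'\eta^2\le1/(20\lambda)$. By the DKW inequality, the comparison piece is within $\TV$ distance $n^{-10}$ of the law with density
\[
f'(a_1,\dots,a_{N'})=\E\prod_i\big(1+h_i(Y_i',a_i)\big).
\]

For the output piece, define at each native position
\[
h_i^*(a)=h_i(Y_{\sigma(i)},a),\qquad
e_i(a)=\Big(\frac{Q_a(Y_{\sigma(i)})}{p_i(a)}-1\Big)\mathbf 1\{|Y_{\sigma(i)}-i/N'|>w\}\,\mathbf 1_{\mathcal G}.
\]
At a far position with letter $a_0$, put $h_i^*=0$ and $e_i(a)=\mathbf 1\{a=a_0\}/p_i(a)-1$. The output piece is within $\TV$ distance $\Pr[\mathcal G^c]$ of the law with density
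\[
f(a_1,\dots,a_{N'})=\E\prod_i\big(1+h_i^*(a_i)+e_i(a_i)\big).
\]
Expand the products as $f=\sum_Sf_S$ and $f'=\sum_Sf_S'$ over $S\subseteq[N']$. Each of $h_i(x,\cdot)$, $h_i^*$ and $e_i$ has mean zero under $p_i$. Terms with different $S$ are therefore orthogonal under the reference measure, and
\begin{equation}\label{eq:parseval}
\|f-f'\|_2^2\le\sum_{S\ne\emptyset}\|f_S-f_S'\|_\infty^2.
\end{equation}
Fix $S$ of size $k$, with gaps $\gamma_0,\dots,\gamma_k$ as in Lemma \ref{lem:blur}.

We first remove the $e_i$. On $\mathcal G$, a native position has $|Y_{\sigma(i)}-i/N'|\le w/2+R_i$. If $e_i\ne0$, then $R_i>w/2$, and \eqref{eq:Q} gives $|e_i|\le10L\theta^2R_i/\rho$. At a far position, $|e_i|\le1/\rho$. Any $t$ given positions are all far with probability at most $(\ell/N')^t$. By the independence in Step 4, every set $S'$ satisfies
\[
\E\prod_{i\in S'}\|e_i\|_\infty\le\Big(\frac{20\theta^2\lambda\ell}{\rho}+\frac{\ell}{\rho N'}\Big)^{|S'|}\le\eta_1^{|S'|},\qquad \eta_1:=C\theta^2\ell\lambda\le\eta.
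\]
Deleting the $e_i$ thus changes $f_S$ by at most $(\eta+\eta_1)^k-\eta^k\le k\eta_1(2\eta)^{k-1}$.

Next compare $\E\prod_{i\in S}h_i^*(a_i)$ with $f_S'$. The set $S$ contains a far position with probability at most $k\ell/N'$. Otherwise, condition on $\sigma$, which is independent of $Y$, and apply Lemma \ref{lem:blur} with $j_t=\sigma(i_t)$. By \eqref{eq:disp} and $|N-N'|\le\ell$, each $|\gamma_t-\gamma_t^*|$ contributes at most $C\ell\lambda$ in expectation. The integrands are bounded by $\eta^k$. Since $\gamma_t\le N'$, the term $k\ell/N'$ can be absorbed, and we obtain
\begin{equation}\label{eq:coef}
\|f_S-f_S'\|_\infty\le k\eta_1(2\eta)^{k-1}+C\eta^k\ell\lambda\sum_{t=0}^k(1+\gamma_t)^{-1/2}.
\end{equation}

\paragraph{Step 6: summing} For fixed $t$, the set $S$ is determined by $\gamma_t$ and the $k-1$ elements left after removing $i_{t+1}$ (or $i_k$, if $t=k$). By Cauchy-Schwarz,
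\[
\sum_{|S|=k}\Big(\sum_{t=0}^k(1+\gamma_t)^{-1/2}\Big)^2\le C(k+1)^2\binom{N'}{k-1}\lambda.
\]
Insert \eqref{eq:coef} in \eqref{eq:parseval}. Because $N'\eta^2\le1$, the sums over $k$ are bounded by constant multiples of their first terms. Thus
\[
\|f-f'\|_2^2\le CN'\eta_1^2+C\eta^2\ell^2\lambda^3\le C\theta^2\ell^2\lambda^3.
\]

To combine the blocks we pass to Hellinger distance. By Jensen's inequality and $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,
\[
\ln f'\ge\sum_i\E h_i(Y_i',a_i)-N'\eta^2.
\]
Under the reference measure, the summands are independent, centered and bounded by $\eta$. Hoeffding's inequality gives $f'\ge e^{-2}$ outside a set of measure $n^{-10}$. Where $f'\ge e^{-2}$, we have $(\sqrt f-\sqrt{f'})^2\le e^2(f-f')^2$. Everywhere, we have $(\sqrt f-\sqrt{f'})^2\le|f-f'|\le(f-f')^2+1$. Hence
\[
\|\sqrt f-\sqrt{f'}\|_2^2\le C\theta^2\ell^2\lambda^3+n^{-10}.
\]
Squared Hellinger distance is subadditive over independent blocks, and $M\le Cn\theta^2\lambda$. The two product laws are therefore within $\TV$ distance $C\sqrt n\theta^2\ell\lambda^2$. Adding the earlier costs and averaging over the conditioning proves the theorem. \qed

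\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Write the two letters as $\pm1$. Privacy enters only through the following lemma, a variant of the guessing bound in \cite{snj}.

\begin{lemma}\label{lem:guess}
Suppose that, given side information $\mathcal I$, the signs $y_1,\dots,y_r$ are independent with means in $[-\theta,\theta]$. Given $\mathcal I$, let $z$ be an $(\epsilon,\delta)$-private function of these signs. Let $g_i\in[-1,1]$ be a function of $(\mathcal I,z,y_1,\dots,y_{i-1})$. Then
\[
\sum_ig_iy_i\le r(\epsilon/2+\theta)+O_P(\sqrt r+r\delta).
\]
\end{lemma}

\begin{proof}
Put $t=\tanh(\epsilon/2+\operatorname{artanh}\theta)\le\epsilon/2+\theta$. Condition on $\mathcal I$ and all signs except $y_i$, and let $\nu_\pm(\cdot)=\Pr[y_i=\pm1,\ z\in\cdot\,]$. Privacy gives $(1-t)\nu_\pm\le(1+t)\nu_\mp+\delta$ on every event. So the posterior mean $b$ of $y_i$ satisfies $\E(|b|-t)_+\le2\delta$. By Jensen's inequality, the same holds for $b_i=\E[y_i\mid\mathcal I,z,y_1,\dots,y_{i-1}]$. Finally, $\sum_ig_i(y_i-b_i)$ is a sum of martingale differences with total variance at most $r$.
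\end{proof}

\paragraph{The hard populations} The classes $\cQ_n(\theta)$ grow with $\theta$, so take $\theta=\lambda^5\max\{\epsilon n^{-1/4},n^{-1/2}\}$. Set
\[
K=\lfloor n\theta/\lambda^3\rfloor,\qquad \omega=n/K,\qquad m=\lfloor\min\{\epsilon^{-2},\theta^{-1}\}\rfloor,\qquad \mu=\theta\sqrt m.
\]
Then $\omega\sim\lambda^3/\theta$, $\theta^2\omega\to0$, $m=o(\omega)$ and $\mu\to0$. Also,
\begin{equation}\label{eq:gap}
\frac{K\mu^2}{\sqrt n\,\theta\lambda}\ge c\,\frac{\sqrt n\,\theta^2m}{\lambda^4}\ge c'\lambda\to\infty.
\end{equation}

Divide $[0,1]$ into $K$ equal \emph{bins}. Draw independent fair signs $s_1,\dots,s_K$, and write $s(u)$ for the sign of the bin containing $u$. Let $\psi(u)=\min\{1,\lambda K\operatorname{dist}(u,\mathbb Z/K)\}$, and use the profile
\[
q^s_{\pm}(u)=\tfrac12\big(1\pm\theta s(u)\psi(u)\big).
\]
For large $n$ it lies in $\cQ_n(\theta)$. Its H\"older constant of order $\beta$ is at most $\theta(\lambda K)^\beta\le n^{(3\beta-1)/4}\lambda^{O(1)}$, which tends to zero for $\beta<1/3$. Both claims will therefore follow if the error, averaged over $s$, tends to one.

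\paragraph{Reduction to algorithms that see only ranks} We may assume the algorithm first permutes the rows at random. For integers $v_1<\dots<v_n$, consider the kernel that maps $y$ to the output on the rows $(y_i,v_i+o_i)$, where the offsets $o_i$ are independent and uniform on $[0,1)$. This kernel is private under a change of one letter. Color each $n$-set of positive integers by its kernel, with entries rounded to multiples of $2^{-n}/n$. By Ramsey's theorem there is an infinite set $v_1<v_2<\cdots$ all of whose $n$-subsets have the same color.

For a large integer $D$, give a row with quantile $U$ the value $v_{\lfloor DU\rfloor+1}+DU-\lfloor DU\rfloor$. This population has a continuous value distribution and profile $q^s$. As $D\to\infty$, the integer parts are distinct with probability tending to one. Since $q^s$ is continuous, the offsets also become independent of the letters and integer parts, in total variation. For large $D$, the output law is thus within $2/n$ of one fixed private kernel applied to $y\sim\cR_n(q^s)$, for every $s$. Let $\ty$ be the output of this kernel, and let $\PP$ be the joint law of $(s,U,y,\ty)$.

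\medskip
For a word $x$, define the information density
\[
\imath(s,x)=\ln\frac{\PP(s\mid y=x)}{\PP(s)}=\ln\PP(y=x\mid s)-\ln\PP(y=x).
\]

\begin{lemma}\label{lem:var}
$\operatorname{Var}\imath(s,y)\le Cn\theta^2\lambda^2$.
\end{lemma}

\begin{proof}
Generate each row from a uniform quantile and a uniform coin, which is compared with $q_+^s$ to decide the letter. We apply the Efron-Stein inequality to these $n$ pairs and the $K$ signs.

\emph{Flipping a sign.} Flip $s_k$, turning $(s,y)$ into $(s',y')$. The number of changed letters is dominated by $\mathrm{Bin}(n,\theta/K)$, so its second moment is at most $C\omega$. Each changed letter moves $\imath$ by at most $C\theta$. Thus $\E(\imath(s',y')-\imath(s',y))^2\le C\theta^2\omega$.

Next, $\imath(s',y)-\imath(s,y)=\ln r$, where $r=\PP(y\mid s')/\PP(y\mid s)$ is the conditional expectation of the likelihood ratio of the full rows. We have $\ln^2r\le r+1/r-2$, and the right side is convex. So
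\[
\E\ln^2r\le(1+C\theta^2/K)^n-1\le C\theta^2\omega.
\]
The signs together contribute at most $Cn\theta^2$.

\emph{Deleting a row.} Let a given row have rank $j$ and letter $a$, and let $y^-$ be the word of the other rows. It suffices to show $\E\ln^2r\le C\theta^2\lambda^2$ for $r=2\PP(y)/\PP(y^-)$, and for the same ratio conditioned on $s$. The two arguments are identical, so we give the first.

Let $G_1,\dots,G_n$ be the spacings of the other $n-1$ quantiles, and put $x_i=n\E[G_i\mid y^-]$. By exchangeability, $j$ is uniform and independent of $y$, so $r=2n\PP(j,a\mid y^-)$. Hence $r/x_j\in[1-\theta,1+\theta]$. Also $\PP(j=i\mid y^-)=x_i/n$. It follows that
\[
\E\ln^2r\le C\theta^2+\frac2n\E\sum_ix_i\ln^2x_i\le C\theta^2+\frac{C\lambda^2}{n}\E\sum_i(x_i-1-\ln x_i),
\]
where we used $0<x_i\le n$.

The last sum is at most the relative entropy of the posterior of $G$ from its prior. To see this, multiply $G$ by an independent copy of $\Gamma_n$. The prior becomes a product of standard exponentials, and the posterior has means $x_i$. Relative entropy from a product measure is at least the sum over the marginals. A law with mean $x$ has relative entropy at least $x-1-\ln x$ from the standard exponential.

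The expectation of the sum is therefore at most the mutual information of $G$ and $y^-$. This is at most $n\theta^2$, because given $(s,G)$ the letters are independent and each has relative entropy at most $\theta^2$ from a fair sign. The rows together contribute at most $Cn\theta^2\lambda^2$.
\end{proof}

Next we align the word with the bins. Put $t_i=s(U_i)$. Cut the positions into consecutive \emph{segments} of length $m$, ignoring any remainder.

\begin{lemma}\label{lem:align}
There is a fixed union $A$ of $R$ segments, with $K/5\le R\le K$ and with at least $3\omega$ positions between any two, and an estimate $\hat t\in\{\pm1\}^n$ depending only on $s$ and the letters $y_{-A}$ outside $A$, with the following property. Call a segment \emph{good} if its rows lie in one bin, have $\psi(U_i)=1$ and have $\hat t_i=t_i$. The expected number of segments of $A$ that are not good is $o(R)$.
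\end{lemma}

\begin{proof}
Let $\Delta=\lceil\omega^2/\lambda^3\rceil$. A \emph{candidate} is a nondecreasing sequence $u_0=0,u_1,\dots,u_{n+1}=1$ that takes values in $\mathbb Z/n$ at multiples of $\Delta$ and is linear between these indices and the endpoints. There are at most $(n+1)^{n/\Delta}\le\exp(Cn\theta^2/\lambda^2)$ candidates.

By Bernstein's inequality, with probability $1-o(1)$ we have $|\Gamma_i-\Gamma_j-(i-j)|\le C\sqrt{\Delta\lambda}$ for all $i,j\le n+1$ with $|i-j|\le\Delta$, and $\Gamma_{n+1}\ge n/2$. Some candidate $u^\circ$ is then within $C\sqrt{\Delta\lambda}/n\le C/(\lambda K)$ of $U$ in every coordinate. With probability $1-o(1)$, only $O(n/\lambda)$ rows are within $C/(\lambda K)$ of a bin boundary. All other rows have $\psi(U_i)=1$ and $s(u_i^\circ)=t_i$.

Let $O$ be the union of the odd-numbered segments. Let $\hat t_i=s(\hat u_i)$, where $\hat u$ maximizes $\sum_{i\in O}s(u_i)y_i$ over candidates. Condition on $(s,U)$ satisfying the events above. If a candidate has $s(u_i)\ne t_i$ at more than $n/\sqrt\lambda$ positions of $O$, its expected objective is below that of $u^\circ$ by at least $\theta n/\sqrt\lambda$. By Hoeffding's inequality, it is chosen with probability at most $\exp(-n\theta^2/(8\lambda))$. A union bound shows that $\hat t$ makes $o(n)$ errors on $O$ in expectation.

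Pair each even segment with the odd one before it. Only $O(K)=o(n/m)$ pairs contain a change of bin, of the indicator of $\psi=1$, or of $\hat t$. In any other pair whose even segment is not good, there are $m$ rows with $\psi<1$ or $m$ errors in $O$. So in expectation $o(n/m)$ even segments are not good. Split the even segments into residue classes modulo $2\lceil2\omega/m\rceil$. Let $A$ be the class with the fewest such segments in expectation.
\end{proof}

\begin{lemma}\label{lem:loss}
With probability tending to one,
\[
\Lambda:=\ln\frac{\PP(s\mid y)}{\PP(s\mid\ty)}\ge\frac{R\mu^2}{80}.
\]
Here $\PP(s\mid\ty)$ is the posterior of $s$ given the private output.
\end{lemma}

\begin{proof}
Let $\QQ$ be the law in which $(s,U,y_{-A})$ is drawn as under $\PP$, the letters in $A$ are independent fair signs, and $\ty$ is obtained from $y$ by the same kernel. Given $(s,U,y_{-A})$, the relative entropy of $\PP$ from $\QQ$ is at most $|A|\theta^2=R\mu^2$. By \eqref{eq:gap}, $R\mu^2\to\infty$.

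Index the segments of $A$ from left to right by $c=1,\dots,R$. Let $Z_c$ be the sum of the letters in segment $c$, and put
\[
\zeta_c=\operatorname{sign}(Z_c),\qquad \bar\zeta_c=\E_\QQ[\zeta_c\mid\ty,y_{-A},\zeta_1,\dots,\zeta_{c-1}],\qquad d_c=\zeta_c-\bar\zeta_c.
\]
Write $t_c$ and $\hat t_c$ for the entries of $t$ and $\hat t$ at the first position of segment $c$. We will show that $T=\sum_c\hat t_cd_c$ is large under $\PP$, and then that this forces $\Lambda$ to be large.

\emph{A preliminary bound.} Under $\QQ$, the pair $(s,U)$ is independent of $(y_A,\ty)$ given $y_{-A}$. So the $d_c$ remain martingale differences given $(s,U,y_{-A},\ty)$. For coefficients $a_c$ depending only on $(s,U,y_{-A})$, Hoeffding's lemma makes $\sum_ca_cd_c$ conditionally sub-Gaussian under $\QQ$ with variance factor $\sum_ca_c^2$. The variational formula for relative entropy then gives
\begin{equation}\label{eq:transport}
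\E_\PP\Big|\sum_ca_cd_c\Big|\le\Big(2(R\mu^2+\ln2)\,\E\sum_ca_c^2\Big)^{1/2}.
\end{equation}
This is $o(\mu R)$ whenever $\E\sum_ca_c^2=o(R)$.

\emph{The statistic is large.} Under $\PP$, the signs $s_k$ are independent given $(U,y,\ty)$. The conditional mean of $t_c$ is $\tanh S_c$, where $S_c$ is the sum of $y_i\operatorname{artanh}(\theta\psi(U_i))$ over the bin containing the first row of segment $c$. Let $S_c^\circ$ be the same sum without the positions in $A$.

With probability $1-o(1)$, every bin holds at most $2\omega$ rows and so meets at most one segment of $A$. We work on this event, which depends only on $U$. Given $(s,U)$, the $L^4$ norms of $S_c$ and $S_c^\circ$ are at most $C\theta\sqrt\omega=o(1)$. Those of $S_c-S_c^\circ$ and $\theta Z_c$ are at most $C\mu$. Write
\[
\hat t_c=(\hat t_c-t_c+\tanh S_c^\circ)+(t_c-\tanh S_c)+(\tanh S_c-\tanh S_c^\circ-\theta Z_c)+\theta Z_c.
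\]
The first bracket contributes $o_P(\mu R)$ to $T$, by \eqref{eq:transport} and Lemma \ref{lem:align}. Given $(U,y,\ty)$, the second brackets are independent, centered and bounded, so they contribute $O_P(\sqrt R)=o_P(\mu R)$.

For the third, use $|\tanh(x+h)-\tanh x-h|\le|h|(|x|+|h|)^2$. If the segment lies in one bin with $\psi=1$, then $S_c-S_c^\circ=Z_c\operatorname{artanh}\theta$, and the bracket has mean absolute value $o(\mu)$ given $(s,U)$. For the remaining segments, of which there are $o(R)$ in expectation, this mean is $O(\mu)$. Since $|d_c|\le2$, we conclude that
\[
T=\theta\sum_c|Z_c|-\theta\sum_c\bar\zeta_cZ_c+o_P(\mu R).
\]

A sum of $m$ fair signs has mean absolute value at least $\sqrt{m/2}$, and biases of size $\theta$ change this by at most $m\theta=o(\sqrt m)$. The $Z_c$ are independent given $(s,U)$, so $\sum_c|Z_c|\ge R\sqrt m\,(2^{-1/2}-o_P(1))$. Apply Lemma \ref{lem:guess} to the $Rm$ letters in $A$, with side information $(s,U,y_{-A})$ and guess $\bar\zeta_c$ throughout segment $c$. Since $\epsilon\sqrt m\le1$, it gives $\sum_c\bar\zeta_cZ_c\le R\sqrt m\,(1/2+o_P(1))$. Hence $T\ge\mu R/6$ with probability tending to one.

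\emph{The marginal laws are close.} Given $U$ and any other letters, the mean of $y_i$ under $\PP$ is $\theta\psi(U_i)$ times a posterior mean of $t_i$. By Jensen's inequality, that posterior mean has second moment at most $\E(\E[t_i\mid U,y]^2)$. As for $\tanh S_c$, this is $o(1)$ uniformly in $i$. The chain rule over $i\in A$ shows that the relative entropy of $\PP$ from $\QQ$, restricted to $(U,y,\ty)$, is $o(R\mu^2)$. The negative part of a log-likelihood ratio has mean at most one. Therefore
\begin{equation}\label{eq:marg}
\ln\frac{\PP(y\mid\ty)}{\QQ(y\mid\ty)}=o_P(R\mu^2).
\end{equation}

\emph{From the statistic to the information loss.} Let $b=\mu/6$ and
\[
\mathcal E(s,y,\ty)=e^{bT-b^2R/2}\,\frac{\QQ(y\mid\ty)}{\PP(y\mid\ty)}.
\]
For each fixed $s$ and $\ty$, the martingale property gives $\sum_y\PP(y\mid\ty)\,\mathcal E(s,y,\ty)\le1$. Since $\PP(s,y,\ty)=\PP(\ty)\PP(y\mid\ty)\PP(s\mid y)$,
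\[
\E_\PP[\mathcal Ee^{-\Lambda}]=\sum_{s,\ty}\PP(\ty)\PP(s\mid\ty)\sum_y\PP(y\mid\ty)\,\mathcal E(s,y,\ty)\le1.
\]
By Markov's inequality, $\Lambda\ge\ln\mathcal E-O_P(1)$. The bound on $T$ and \eqref{eq:marg} give $\ln\mathcal E\ge R\mu^2(1/72-o_P(1))$.
\end{proof}

We can now finish the proof. Put $\Lambda_0=R\mu^2/80$ and $I=\E\,\imath(s,y)$. By Lemma \ref{lem:var} and \eqref{eq:gap}, a real word satisfies $|\imath(s,y)-I|\le\Lambda_0/4$ with probability tending to one. With Lemma \ref{lem:loss}, this gives
\[
\imath^*:=\ln\frac{\PP(s\mid\ty)}{\PP(s)}=\imath(s,y)-\Lambda\le I-\tfrac34\Lambda_0
\]
with probability tending to one. Moreover,
\[
\E\,e^{\imath(s,\ty)-\imath^*}=\sum_x\PP(\ty=x)\sum_s\PP(s\mid y=x)=1.
\]
By Markov's inequality, $\imath(s,\ty)\le I-\Lambda_0/2$ with probability tending to one. A threshold on $\imath$ therefore separates $(s,y)$ from $(s,\ty)$, so their $\TV$ distance tends to one. This distance equals the error averaged over $s$. \qed

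\subsection{Proof of Theorem \ref{thm:values}}\label{app:values}

Use $n^3$ equal bins with independent fair signs, and let a row with value $u$ have a letter in $\{\pm1\}$ with mean $\theta s(u)$. Say that $n$ rows $(a_i,u_i)$ \emph{pass} if their values lie in distinct bins and $\sum_ia_is(u_i)\ge3n\theta/4$. A real sample passes with probability tending to one, because $n\theta\gg\sqrt n$.

Now condition on the input rows $(y_i,u_i)$ and on the output, and suppose that each occupies distinct bins. The signs are then independent. The sign of the bin of input row $i$ has mean $\theta y_i$, and all other signs have mean zero. Let $g_i$ be the letter of the output row in the bin of input row $i$, or zero if there is not exactly one such row. The output's statistic equals $\theta\sum_ig_iy_i+O_P(\sqrt n)$.

By Lemma \ref{lem:guess}, with $s$ and the input values as side information, this is at most $n\theta(1/2+o_P(1))$. So the output passes with probability tending to zero, and the $\TV$ distance averaged over $s$ tends to one. \qed

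\end{document}
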